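\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Pub}{\mathcal{P}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\Shi}{\operatorname{Shi}}

\begin{document}
\title{Degrees of Freedom and Minimum Energy Function of a Large Delay-Tolerant Mobile Ad Hoc Network with Arbitrary Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Shannon capacity at high signal-to-noise ratio, and the minimum energy function, of a cell-partitioned mobile ad hoc network in which any number of users may transmit at once and may code and cooperate in any way. Each cell has its own band. Users have one antenna, are half-duplex within a band, and move independently according to a common Markov chain. Links are Gaussian with known i.i.d.\ continuous fading. Sessions have a common rate and follow an arbitrary permutation, and energy is measured by transmitter on-time. We show that a channel use with $a$ transmitters and $b$ receivers is asymptotically worth $ab/(a+b)$ degrees of freedom of end-to-end traffic. This gives explicit expressions for both quantities, which become exact as the number of users $N$ grows with bounded local density. The error in capacity is $O(1/\sqrt N)$, and $O(1/N)$ when users are paired. The converse covers nonlinear codes with any number of hops, and a $2$-hop scheme meets it. In particular, without adjacent cell links, the limiting capacity per user approaches one quarter of the link rate as the density grows, whereas it vanishes under routing with one transmitter per cell.
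\end{abstract}

\begin{IEEEkeywords}
delay tolerant networks, mobile ad hoc network, degrees of freedom, cooperative communication, interference alignment, minimum energy scheduling
\end{IEEEkeywords}

\section{Introduction}

The capacity of a mobile ad hoc network is the largest rate at which all of its sessions can communicate, and its minimum energy function is the least average energy that sustains a given rate. Both are usually computed over a restricted class of protocols, in which packets are forwarded intact and nearby transmissions collide. Such a computation does not tell us how much a better physical layer could gain. In this paper, we compute both quantities over \emph{all} coding schemes, at high signal-to-noise ratio (SNR), for a large cell-partitioned network.

Scaling laws for static and mobile networks were obtained in \cite{gk,gt}. Cooperation can change the scaling law of a static network \cite{olt}. Network coding gains at most a constant factor in random static networks under the protocol and physical models \cite{lgt}, and coding can improve the delay of mobile networks \cite{kys}. Exact capacity expressions are available for the cell-partitioned model of Neely and Modiano \cite{nm}. Urgaonkar and Neely \cite{un} extended that model to Markovian mobility and adjacent cell communication, and found its capacity and minimum energy function under routing with one transmitter per cell. They also showed by example that coding increases the capacity, and left open the problem of computing the two quantities when network coding or cooperative communication is allowed.

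On the information theoretic side, the degrees of freedom (DoF) are known for several single-hop networks \cite{cj,cjx} and for layered networks with two sessions \cite{gjjc,sa2}. For layered networks with many sessions and fully connected hops, the work in \cite{jcj} led to the result of Shomorony and Avestimehr \cite{sa} that the cut-set bound is attained. A mobile network has no such layers. Every user is a source, a destination and a relay, and may meet every other user in groups of varying size. Nor can a converse simply charge each packet for two hops, since coding can beat hop counting even in undirected wired networks \cite{zll}. To our knowledge, no matching bounds on the DoF of a mobile ad hoc network with unrestricted cooperation have been given.

In this work, we keep the cells and the mobility of \cite{un} and replace the packet links by Gaussian fading channels. We show that a channel use with $a$ transmitters and $b$ receivers contributes
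\begin{equation}
\frac{ab}{a+b} \label{eq:value}
\end{equation}
DoF of \emph{end-to-end} throughput, apart from a correction that vanishes in a large network with bounded local density. For comparison, the same users have $ab/(a+b-1)$ DoF when they exchange independent messages over a \emph{single} hop \cite{cjx}. Thus, when $a+b$ is large, the second hop is almost free. We obtain the capacity from (\ref{eq:value}) for every permutation of sources and destinations, with explicit error bounds at every network size (Sec.~\ref{sec:cap}). We then show that the minimum energy function is asymptotically piecewise linear and is attained by a threshold rule for the number of transmitters (Sec.~\ref{sec:energy}).

The main step is the converse. It measures the dependence among the users' observations by total correlation, in the spirit of dependence balance \cite{hw,gkr} and of inequalities for interactive communication \cite{cn}, after a quantization of the kind used in \cite{adt}. The new ingredient is to order the channel uses by their \emph{fraction of transmitters} rather than by time, to make an initial segment of this order public, and to average over the choice of segment. This shows that nothing is gained by combining different kinds of channel uses. Our scheme uses the monomial alignment of \cite{cj}, the decoding of aligned integer combinations as in \cite{nw}, and the idea from \cite{sa} of evaluating the monomials at a different channel matrix. For $a=b$ its coding step is essentially that of \cite{sa}, and for $a=1$ it is the familiar XOR of overheard packets \cite{katti,un}, which is related to the retransmissions of \cite{mat}. We give a construction for all $a$ and $b$.

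We emphasize the scope of these results. They concern the high-SNR limit with equal session rates, known fading, orthogonal bands in different cells, and half-duplex operation within a band. They are exact in the large network limit, and not at each finite $N$. No constraint is placed on delay.

\section{Network Model}
\label{sec:model}

\subsection{Cell-Partitioned Structure}
There are $N\ge2$ users and $C$ cells, and $\theta=N/C$ is the user density. Cell $c$ has a set $\mathcal B_c$ of at most $J$ adjacent cells, and adjacency is symmetric. The \emph{neighborhood} of $c$ consists of $c$ and its adjacent cells. In slot $t$, let $S_c(t)$ be the set of users in $c$, and let $S_c^+(t)$ be the set of users in its neighborhood.

\subsection{Mobility Model}
Users move independently according to the same irreducible aperiodic Markov chain on the cells, started in its steady-state distribution $(\pi_c)$. Let $\pi_c^+=\pi_c+\sum_{c'\in\mathcal B_c}\pi_{c'}$. For $1\le k\le n\le N$, define
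\begin{equation*}
p_{kn}=\frac1C\sum_{c}\frac{N!\,\pi_c^k(\pi_c^+-\pi_c)^{n-k}(1-\pi_c^+)^{N-n}}{k!\,(n-k)!\,(N-n)!}.
\end{equation*}
This is the average fraction of cells with $|S_c(t)|=k$ and $|S_c^+(t)|=n$. Note that $\sum_{k,n}kp_{kn}=\theta$. Our error terms involve
\begin{equation*}
\Theta=N\max_c\pi_c^+,\qquad \Delta=\sum_c(\pi_c^+)^2\le\frac{(J+1)\Theta}{N}.
\end{equation*}
By \emph{bounded local density} we mean that $J$ and $\Theta$ stay bounded as $N\to\infty$.

\subsection{Traffic Model}
User $i$ has a message for user $\sigma(i)$, where $\sigma$ is any permutation without fixed points. The messages are independent and uniform, and have a common rate. The traffic is \emph{paired} if $\sigma(\sigma(i))=i$ for all $i$.

\subsection{Communication Model}
Each cell has its own band. In slot $t$, any subset $U\subseteq S_c(t)$ may transmit in the band of $c$. A transmitter $u$ sends a real signal $X_u$ with $|X_u|\le1$. Every user $v\in S_c^+(t)\setminus U$ receives in this band
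\begin{equation}
Y_v=Q^{R}\sum_{u\in U}h_{vu}(t)X_u+Z_v, \label{eq:channel}
\end{equation}
where $R=R_1$ if $v$ is in cell $c$ and $R=R_2$ otherwise. An idle band has no output. A user can listen to adjacent bands while transmitting in its own.

The exponents are fixed, with $R_1>0$ and $0\le R_2\le R_1$, and we write $\delta=R_1-R_2$. The parameter $Q$ sets the SNR. The noises are i.i.d.\ standard Gaussian. The gains $h_{vu}(t)$ are i.i.d.\ over links and slots, have a density, and satisfy $\mathbb E\log(1+|h_{vu}|)<\infty$. Messages, mobility, fading and noise are mutually independent. Logarithms are to base $2$.

A \emph{code} of length $T$ and rate $r$ has messages of $Tr$ bits. In each slot, a user decides whether and what to transmit as an arbitrary function of its message, its past received signals, the locations, the gains, and common randomness. At the end, each destination estimates its message from the same information. The \emph{energy} of the code is the expected fraction of slots in which a user transmits, averaged over users.

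Let $r^*(Q,e)$ be the supremum of the rates of sequences of codes with $T\to\infty$, vanishing error probability, and energy at most $e$. Define
\begin{equation*}
\mu^-(e)=\liminf_{Q\to\infty}\frac{r^*(Q,e)}{\log Q},\quad
\mu^+(e)=\limsup_{Q\to\infty}\frac{r^*(Q,e)}{\log Q}.
\end{equation*}
These are the lower and upper DoF per user. The case $e=1$ imposes no energy constraint.

\subsection{Discussion of Model}
If a packet consists of $\log Q$ bits, an isolated link carries asymptotically $R_1$ packets per slot within a cell and $R_2$ packets between adjacent cells. These are the link rates of \cite{un}, and $\mu^\pm$ are measured in the same units as the capacity there. We also follow \cite{un} in charging one unit of energy per transmission. This is the relevant cost at high SNR, where reducing the radiated power by a constant factor does not change the DoF.

Our converse holds even if all users know all future locations and gains. Our scheme uses only the statistics of the mobility, common randomness, and the current users and gains in each band.

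\section{Network Capacity}
\label{sec:cap}

For $1\le k\le n$ and $0\le a\le k$, define
\begin{align}
G(k,n,a)&=\delta\,\frac{a(k-a)}{k}+R_2\,\frac{a(n-a)}{n}\label{eq:G}\\
&=R_1a-\xi_{kn}a^2,\qquad \xi_{kn}=\frac{\delta}{k}+\frac{R_2}{n}.\nonumber
\end{align}
The two terms in (\ref{eq:G}) apply (\ref{eq:value}) to the signal levels heard only in the cell and to those heard in the whole neighborhood.

An \emph{activity rule} $\varphi$ gives, for each $(k,n)$, a distribution $\varphi(a|k,n)$ of the number of transmitters $a\in\{0,\dots,k\}$. Let
\begin{align*}
\Lambda(\varphi)&=\frac1\theta\sum_{k,n,a}p_{kn}\,\varphi(a|k,n)\,G(k,n,a),\\
E(\varphi)&=\frac1\theta\sum_{k,n,a}p_{kn}\,\varphi(a|k,n)\,a,
\end{align*}
and $\mu_0(e)=\max\{\Lambda(\varphi):E(\varphi)\le e\}$. Note that $E(\varphi)\le1$ and $\Lambda(\varphi)\le R_1$.

\begin{thm}\label{thm:cap}
For the network of Sec.~\ref{sec:model} and every $e\in[0,1]$,
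\begin{equation}
\mu_0(e)-\epsilon_1\le\mu^-(e)\le\mu^+(e)\le\mu_0(e)+\epsilon_2, \label{eq:main}
\end{equation}
where
\begin{equation*}
\epsilon_1=\frac{R_1\Theta(\Theta+2)}{N-1},\qquad \epsilon_2=2R_1(\sqrt\Delta+\Delta).
\end{equation*}
For paired traffic, we may take $\epsilon_2=R_1\Delta/2$. In particular, with bounded local density, the capacity in DoF per user is
\begin{equation}
\mu_0(1)=\frac1\theta\sum_{k,n}p_{kn}\max_{0\le a\le k}G(k,n,a) \label{eq:mu}
\end{equation}
up to an error $O(1/\sqrt N)$, or $O(1/N)$ for paired traffic.
\end{thm}

The maximum in (\ref{eq:mu}) is attained at an integer nearest to $R_1/(2\xi_{kn})$, or at $k$ if that is smaller. The proof has two parts. We first bound the rate of every code, and then give a scheme that attains $\Lambda(\varphi)-\epsilon_1$ for every rule $\varphi$.

\subsection{Proof of Necessity}

Fix $Q\ge2$ and a code of length $T$, rate $r$ and energy at most $e$.

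\emph{1) Groups:} We partition the users into groups and retain only the sessions whose two ends are in the same group. For paired traffic, the groups are the pairs. Otherwise, fix an integer $L\ge2$. A cycle of $\sigma$ of length less than $2L$ forms one group. A longer cycle is cut into consecutive segments with between $L$ and $2L-1$ users. The number $N'$ of retained sessions is then at least $N(1-1/L)$.

Let $D_c(t)$ be the number of unordered pairs of users in $S_c^+(t)$ that belong to the same group. By independence of the locations,
\begin{equation}
\frac1N\sum_c\mathbb E\,D_c(t)\le
\begin{cases}\Delta/2&\text{for paired traffic,}\\ (L-1)\Delta&\text{otherwise.}\end{cases}
\label{eq:D}
\end{equation}

We give all users the locations, the gains, the common randomness and the discarded messages, and fix their values. All probabilities and entropies are conditional on these values until we average in step 4. Let $W$ be the collection of retained messages, and let $P_e$ be the conditional error probability.

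Fix $\eta\in(0,1)$. A slot is \emph{regular} if all its gains have magnitude at most $1/\eta$, and every square submatrix of $(h_{vu})$ with disjoint row and column index sets has determinant of magnitude at least $\eta$. The probability $\beta(\eta)$ that a slot is irregular tends to $0$ as $\eta\to0$. Below, the constants in $O(\cdot)$ may depend on the network and on $\eta$, but not on $Q$, $T$ or the code.

\emph{2) Layers:} Write the noise in (\ref{eq:channel}) as $\sum_{u\in U}Z_{vu}$, where the terms are independent Gaussians of variance $1/|U|$. Then
\begin{equation}
Y_v=\sum_{u\in U}\lfloor Q^Rh_{vu}X_u\rfloor+\sum_{u\in U}B_{vu}, \label{eq:split}
\end{equation}
where the \emph{residual} $B_{vu}$ is the fractional part of $Q^Rh_{vu}X_u$ plus $Z_{vu}$.

For every slot $t$, cell $c$ and nonempty $U\subseteq S_c(t)$, we define two \emph{layers}:
\begin{itemize}
\item The outer layer has participants $S_c^+(t)$, level $R_2$ and height $R_2$.
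\item The inner layer has participants $S_c(t)$, level $R_1$ and height $\delta$.
\end{itemize}
There are $O(T)$ layers. In a layer $f$, the members of $U$ are the transmitters and the other participants are the receivers. Denote their numbers by $a_f$ and $b_f$, the level by $R_f$, and the height by $\rho_f$. The layer is \emph{active} if $U$ is the set that actually transmits in cell $c$ in slot $t$. Let $P_f$ be the probability of this event.

The \emph{record} $F_f$ of an active layer lists the integers $\lfloor Q^{R_f}X_u\rfloor$ and $\lfloor Q^{R_f}h_{vu}X_u\rfloor$ for all its transmitters $u$ and receivers $v$. The \emph{port} of a transmitter $u$ is $\lfloor Q^{R_f}X_u\rfloor$, and the port of a receiver $v$ is $\sum_u\lfloor Q^{R_f}h_{vu}X_u\rfloor$. Thus the ports are functions of the record. An inactive layer has an empty record and empty ports.

\begin{lem}\label{lem:layer}
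There is a constant $\kappa=O(1)$ such that the following hold for every active layer $f$ in a regular slot.
\begin{enumerate}
\item[(i)] A receiver's port has at most $2^\kappa Q^{\rho_f}$ possible values. For an inner layer, this count is given the same receiver's port in the corresponding outer layer.
\item[(ii)] Given the ports of any $a_f$ participants, the record has at most $2^\kappa$ possible values.
\end{enumerate}
\end{lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\emph{3) Public information:} Define the \emph{slope} of a layer in slot $t$ and cell $c$ by
\begin{equation}
s_f=\min\Big\{1,\ \frac{a_f+D_c(t)}{a_f+b_f}\Big\}\in[1/N,1]. \label{eq:slope}
\end{equation}
For $\tau\in[0,1]$, let the public information $\Pub_\tau$ consist of all on/off decisions, all residuals, all records in irregular slots, and the records of all layers with $s_f\le\tau$. The remaining layers form the \emph{hidden} set $\Hid_\tau$. Thus $\Hid_0$ contains all layers in regular slots, and $\Hid_1$ is empty.

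The \emph{view} $K_v$ of user $v$ consists of its message, if retained, and all of its ports. By (\ref{eq:split}), every action of $v$ is a function of the parts of $K_v$ and $\Pub_0$ generated so far. By induction on time, all records are also functions of $(W,\Pub_0)$.

The conditional total correlation of discrete variables is
\begin{equation*}
\TC(K_1,\dots,K_N|\Pub)=\sum_vH(K_v|\Pub)-H(K_1,\dots,K_N|\Pub).
\end{equation*}
It is the divergence of the joint conditional law from the product of its marginals, so it cannot increase when each variable is replaced by a function of itself. Write $\TC_\tau=\TC(K_1,\dots,K_N|\Pub_\tau)$. We bound this quantity from both sides.

\begin{lem}\label{lem:upper}
For every $\tau\in[0,1]$,
\begin{equation*}
\TC_\tau\le\sum_{f\in\Hid_\tau}P_f\,b_f\,(\rho_f\log Q+\kappa).
\end{equation*}
\end{lem}
\begin{IEEEproof}
We build the views and the public information in time order. Initially the views are independent. In each slot, we publish the on/off decisions, the residuals, and the entries of the public records, one at a time. We then append the outer ports, followed by the inner ports, to the views. Let $K=(K_1,\dots,K_N)$ and $\Pub$ denote the current values.

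Each published item $B$ is a function of one view $K_u$, of $\Pub$, and possibly of fresh independent noise. Hence $I(K;B|\Pub)=I(K_u;B|\Pub)$, and publishing it changes the total correlation by
\begin{equation*}
I(K;B|\Pub)-\sum_vI(K_v;B|\Pub)\le0.
\end{equation*}
Appending a port $A$ to $K_v$ changes it by
\begin{equation*}
H(A|K_v,\Pub)-H(A|K,\Pub)\le H(A|K_v,\Pub).
\end{equation*}
The right side is zero if $v$ is a transmitter of the layer or if the record is public. For a receiver of a hidden layer, it is at most $P_f(\rho_f\log Q+\kappa)$ by Lemma~\ref{lem:layer}(i), because $\Pub$ shows whether the layer is active.
\end{IEEEproof}

For the lower bound, order the layers in $\Hid_0$ by increasing slope, breaking ties arbitrarily. Each $\Hid_\tau$ is a final segment of this order. Let $\mathcal E_f$ consist of $\Pub_0$ and the records that precede $f$ in this order, and define
\begin{equation*}
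\nu_f=H(F_f|\mathcal E_f).
\end{equation*}
These numbers do not depend on $\tau$. Since the records are functions of $(W,\Pub_0)$, the chain rule gives
\begin{equation}
\sum_{f\in\Hid_\tau}\nu_f=H\big((F_f)_{f\in\Hid_\tau}\big|\Pub_\tau\big)\le H(W|\Pub_\tau). \label{eq:chain}
\end{equation}

\begin{lem}\label{lem:lower}
Let $\psi=N(1+P_eTr)$. For every $\tau\in[0,1]$,
\begin{equation*}
\TC_\tau\ge H(W|\Pub_\tau)-\psi+\sum_{f\in\Hid_\tau}\Big(\frac{\nu_f-\kappa}{s_f}-\nu_f\Big).
\end{equation*}
\end{lem}
\begin{IEEEproof}
Write $\Pub=\Pub_\tau$, and let $K_\gamma$ be the collection of views in group $\gamma$. By definition,
\begin{equation}
\TC_\tau=\sum_\gamma\TC\big((K_v)_{v\in\gamma}\big|\Pub\big)+\TC\big((K_\gamma)_\gamma\big|\Pub\big). \label{eq:decomp}
\end{equation}

Consider the first term. List the members of a group in any order, and let $K_{<v}$ be the views of those before $v$. The total correlation within the group is $\sum_vI(K_v;K_{<v}|\Pub)$. Let $M_v$ be the retained messages, in either direction, between $v$ and the members before it. We have
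\begin{align*}
I(K_v;K_{<v}|\Pub)\ge{}&H(M_v|\Pub)-H(M_v|K_v,\Pub)\\&-H(M_v|K_{<v},\Pub).
\end{align*}
Each message in $M_v$ is contained in one of $K_v$, $K_{<v}$, and is decoded from the other together with $\Pub$. By Fano's inequality, it contributes at most $1+P_eTr$ to the two subtracted terms. Every retained message belongs to exactly one $M_v$. Hence the first term of (\ref{eq:decomp}) is at least $H(W|\Pub)-\psi$.

Now consider the second term. Let $A_{f,\gamma}$ be the ports of group $\gamma$ in layer $f$, and let $A_\gamma=(A_{f,\gamma})_{f\in\Hid_\tau}$. This is a function of $K_\gamma$, and also of the hidden records. For hidden $f$, the variable $\mathcal E_f$ determines $\Pub$ and all ports of preceding layers. Using the chain rule and (\ref{eq:chain}), we get
\begin{align}
\TC\big((K_\gamma)_\gamma\big|\Pub\big)&\ge\sum_\gamma H(A_\gamma|\Pub)-H\big((A_\gamma)_\gamma\big|\Pub\big)\nonumber\\
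&\ge\sum_{f\in\Hid_\tau}\Big(\sum_\gamma H(A_{f,\gamma}|\mathcal E_f)-\nu_f\Big). \label{eq:between}
\end{align}

Fix $f$ and let $\ell=a_f+b_f$. Place its participants on a circle so that members of the same group are consecutive. Each of the $\ell$ starting points defines an arc of $a_f$ participants. By Lemma~\ref{lem:layer}(ii), every arc satisfies
\begin{equation*}
\nu_f-\kappa\le\sum_{\gamma\text{ meeting the arc}}H(A_{f,\gamma}|\mathcal E_f).
\end{equation*}
A group with $z\ge1$ participants meets at most $\min\{\ell,a_f+z-1\}$ arcs. This is at most $\ell s_f$, since $z-1\le\binom z2\le D_c(t)$. Summing over the arcs gives
\begin{equation*}
\sum_\gamma H(A_{f,\gamma}|\mathcal E_f)\ge\frac{\nu_f-\kappa}{s_f}.
\end{equation*}
Substituting in (\ref{eq:between}) proves the lemma.
\end{IEEEproof}

\emph{4) Averaging over the threshold:} Combining Lemmas~\ref{lem:upper} and \ref{lem:lower} with (\ref{eq:chain}), we have for every $\tau$
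\begin{equation}
\sum_{f\in\Hid_\tau}\Big(\frac{\nu_f}{s_f}-P_fb_f\rho_f\log Q\Big)\le\psi+O(T). \label{eq:tau}
\end{equation}
A layer $f\in\Hid_0$ is hidden exactly when $\tau<s_f$. Integrating (\ref{eq:tau}) over $\tau\in[0,1]$ therefore multiplies its term by $s_f$:
\begin{equation}
\sum_{f\in\Hid_0}\nu_f\le\sum_{f\in\Hid_0}P_fs_fb_f\rho_f\log Q+\psi+O(T). \label{eq:int}
\end{equation}
At $\tau=1$, the two lemmas give $H(W|\Pub_1)\le\psi$. Hence
\begin{equation}
N'Tr=H(W)\le I(W;\Pub_0)+\sum_{f\in\Hid_0}\nu_f+\psi. \label{eq:HW}
\end{equation}

We bound $I(W;\Pub_0)$ by the chain rule in time order. An on/off decision contributes at most one bit. A residual is the output of a Gaussian channel with input in $[0,1)$ and noise variance at least $1/N$, so it contributes at most $\frac12\log(1+N/4)$. The records of an irregular slot contain at most $2N^2$ integers. Each has at most $4h^*Q^{R_1}$ possible values, where $h^*=\max\{1,\max_{u,v}|h_{vu}|\}$ and $\mathbb E\log h^*<\infty$. After averaging over the values fixed in step 1, $I(W;\Pub_0)$ is thus at most $2N^2R_1\beta(\eta)T\log Q+O(T)$.

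Next, (\ref{eq:slope}) gives
\begin{equation*}
s_fb_f\le\frac{a_fb_f}{a_f+b_f}+D_c(t).
\end{equation*}
So the two active layers of a cell with parameters $(k,n,a)$ contribute at most $G(k,n,a)+R_1D_c(t)$ to $\sum_fs_fb_f\rho_f$. Let $\varphi(a|k,n)$ be the probability that the code uses $a$ transmitters in a uniformly chosen cell and slot, given $(k,n)$. Then $E(\varphi)\le e$, and the expected sum of $G$ over all cells and slots is $NT\Lambda(\varphi)\le NT\mu_0(e)$.

We now average (\ref{eq:int}) and (\ref{eq:HW}) and divide by $NT\log Q$. Let $T\to\infty$ along a sequence of codes with vanishing error probability, then let $Q\to\infty$, and finally let $\eta\to0$. We obtain
\begin{equation*}
\frac{N'}{N}\,\mu^+(e)\le\mu_0(e)+\frac{R_1}{N}\sum_c\mathbb E\,D_c(t).
\end{equation*}
For paired traffic $N'=N$, and (\ref{eq:D}) gives $\epsilon_2=R_1\Delta/2$. In general, (\ref{eq:D}) and $\mu_0(e)\le R_1$ give
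\begin{equation*}
\mu^+(e)\le\mu_0(e)+\frac{R_1}{L-1}+R_1L\Delta.
\end{equation*}
Taking $L=\lceil\Delta^{-1/2}\rceil+1$ proves the upper bound in (\ref{eq:main}). \hfill$\blacksquare$

\subsection{Proof of Sufficiency}

We first convert each band into noiseless channels over finite fields. We then combine $a+b$ uses of such a channel into a batch that delivers $ab$ units of traffic. Finally, we fill the available uses with batches.

\emph{1) Polynomial uses:} Fix an integer $d\ge1$ and $\eta\in(0,1)$. Let $U$ and $V$ be disjoint sets of users, of sizes $a,b\ge1$. A \emph{polynomial use} from $U$ to $V$ over $\mathbb F_q$ is the following operation. Each $u\in U$ inputs a polynomial $x_u$ in the $ab$ variables $(z_{vu'})_{v\in V,u'\in U}$, of degree less than $d$ in each variable. Each $v\in V$ obtains the polynomial $\sum_{u\in U}z_{vu}x_u$.

A \emph{configuration} is a triple $(U,S,S^+)$ listing the transmitters, the users in a cell, and the users in its neighborhood. Its \emph{type} is $(k,n,a)=(|S|,|S^+|,|U|)$. Its outer layer has receivers $S^+\setminus U$ and height $R_2$, and its inner layer has receivers $S\setminus U$ and height $\delta$. We omit layers with no transmitters, no receivers, or zero height. For a layer of height $\rho$ and large $Q$, we use a prime $q$ with $\frac12Q^{(1-\eta)\rho}\le q\le Q^{(1-\eta)\rho}$.

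\begin{lem}\label{lem:align}
Let $m=a(n-a)$. Consider $(d+1)^m$ slots, chosen independently of the fading and noise, in which the same configuration of type $(k,n,a)$ occurs. These slots simultaneously provide $d^{m-ab}$ polynomial uses for each layer, where $b$ is the number of receivers of that layer. They do so outside an event that depends only on the fading and noise, and whose probability tends to $0$ as $Q\to\infty$.
\end{lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

The next lemma lets uses with different participants, and with different choices of transmitters, all operate on the same linear codes. Recall that a linear code of dimension $a$ is \emph{maximum distance separable} (MDS) if any values on any $a$ positions extend to exactly one codeword.

\begin{lem}\label{lem:mds}
For all sufficiently large primes $q$, there are $d^{ab}$ MDS codes of length $a+b$ and dimension $a$ over $\mathbb F_q$ with the following property. Assign the participants of a polynomial use to the $a+b$ positions in any way. Let each transmitter choose a symbol at its position for each code. Then, with this one use, each receiver can learn the symbol at its own position in each of the resulting codewords.
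\end{lem}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\emph{2) Batches:} Let $\ell=a+b$. A tuple $w=(w_1,\dots,w_\ell)$ of distinct users is \emph{separated} if $w_i\ne\sigma(w_j)$ for all $i\ne j$. Its first $\max\{a,b\}$ positions are \emph{served}, and the others are \emph{relay} positions. In each step of a batch, a relay position $i$ is occupied by $w_i$. A served position $i$ is occupied by either the source $w_i$ or its destination $\sigma(w_i)$. The occupants are distinct because $w$ is separated.

\begin{lem}\label{lem:batch}
For large primes $q$ and every separated tuple, there is a batch of $\ell$ polynomial uses, each with $a$ transmitters and $b$ receivers, that delivers $\min\{a,b\}\,d^{ab}$ symbols for each served session. It consists of $b$ injection steps followed by $a$ delivery steps.
\end{lem}
\begin{IEEEproof}
The codes of Lemma~\ref{lem:mds} operate in parallel, so we describe the batch for one of them. Assume $q>\ell$.

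\emph{Case $a\le b$:} There are $b$ served positions and $a$ relays. For $j=1,\dots,b$, let $I_j$ be the window $\{j,\dots,j+a-1\}$ of served positions, taken modulo $b$.

In injection step $j$, the sources occupy the positions in $I_j$ and transmit fresh symbols. The destinations occupy the other served positions and listen, as do the relays. Let $c_j$ be the resulting codeword.

In delivery step $l\in\{0,\dots,a-1\}$, the relays transmit their symbols of the codeword $\sum_jj^lc_j$. The destinations occupy all served positions and listen.

The destination at position $i$ learns $\sum_jj^lc_j(i)$ for each $l$. It has already overheard $c_j(i)$ whenever $i\notin I_j$. Exactly $a$ windows contain $i$, and the corresponding symbols are those sent by its source. It recovers them by solving an $a\times a$ Vandermonde system.

\emph{Case $a>b$:} There are $a$ served positions and $b$ relays. In injection step $j\in\{0,\dots,b-1\}$, all $a$ sources transmit fresh symbols and the relays listen. Let $c_j$ be the resulting codeword.

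In delivery step $l\in\{1,\dots,a\}$, the destinations occupy the window $\{l,\dots,l+b-1\}$ modulo $a$ and listen. The sources occupy the other $a-b$ served positions. These sources and the $b$ relays transmit their symbols of the codeword $\sum_jl^jc_j$.

Each position $i$ lies in $b$ windows. Its destination therefore obtains $b$ distinct evaluations of the polynomial with coefficients $c_0(i),\dots,c_{b-1}(i)$, and recovers these coefficients.
\end{IEEEproof}

\emph{3) Scheduling:} Fix a rule $\varphi$ with $E(\varphi)\le e$. Time is divided into frames of $T_0$ slots.

\textbf{Cooperative 2-Hop Relay Algorithm:}
\begin{enumerate}
\item In each slot and occupied cell, draw $a$ from $\varphi(\cdot|k,n)$ and choose $a$ of the cell's users uniformly as transmitters.
\item Within each frame, group the occurrences of each configuration into blocks, and convert the blocks into polynomial uses by Lemma~\ref{lem:align}.
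\item For each type and layer, start the same number of batches on every separated tuple in each frame. Perform their injection steps in that frame and their delivery steps in the next, according to a fixed plan.
\end{enumerate}

The energy is at most $E(\varphi)$. To compute the rate, fix a type $(k,n,a)$ and a layer with $b$ receivers and height $\rho$. Let $\ell=a+b$ and $(N)_\ell=N!/(N-\ell)!$.

The users are exchangeable, so all configurations of this type have the same steady-state frequency. The same then holds for the $(N)_\ell/(a!\,b!)$ possible pairs $(U,V)$ of the layer. By the ergodic theorem and Lemma~\ref{lem:align}, a frame provides
\begin{equation*}
\Omega=(1-o(1))\,T_0\,C\,p_{kn}\,\varphi(a|k,n)\,\frac{d^{m-ab}}{(d+1)^m}
\end{equation*}
uses, divided equally among these pairs. This holds with probability tending to one as $T_0\to\infty$, uniformly over the initial locations.

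For a fixed step of the batch, the map from $w$ to the tuple of occupants is injective, because $\sigma$ is a permutation. Hence one batch on every separated tuple requires each pair $(U,V)$ at most $\ell\,a!\,b!$ times. We can therefore start $\lfloor\Omega/(\ell(N)_\ell)\rfloor$ batches per tuple in every frame.

Now fix a session and a served position. There are $(N)_\ell/N$ tuples with its source in that position. In a uniformly chosen such tuple, each event $w_i=\sigma(w_j)$ with $i\ne j$ has probability $1/(N-1)$. So at least a fraction $1-\ell(\ell-1)/(N-1)$ of these tuples are separated. By Lemma~\ref{lem:batch}, as $T_0\to\infty$ the session obtains at least
\begin{equation}
\frac{p_{kn}\varphi(a|k,n)}{\theta}\cdot\frac{ab}{\ell}\Big(1-\frac{\ell(\ell-1)}{N-1}\Big)\Big(\frac{d}{d+1}\Big)^m\log q \label{eq:rate}
\end{equation}
bits per slot from this type and layer. Here $\log q\ge(1-\eta)\rho\log Q-1$.

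It remains to make the error probability vanish at fixed $Q$. Run the algorithm in superframes of $\lceil1/\eta\rceil$ frames, starting no batches in the last frame. For large $T_0$, and then large $Q$, a superframe fails with probability at most $\eta$, conditionally on the entire past. Among $T_1$ superframes, at most $2\eta T_1$ therefore fail, with probability tending to one as $T_1\to\infty$. Treat the data of a session in a superframe as one letter. By the Gilbert--Varshamov bound, an outer code corrects these failures at the cost of a fraction $4\eta$ of the rate and one bit per superframe.

Sum (\ref{eq:rate}) over types and layers and divide by $\log Q$. Let $Q\to\infty$, then $T_0\to\infty$, then $d\to\infty$ and $\eta\to0$. Since $ab/\ell\le k$ and $\ell\le n$, we get
\begin{equation*}
\mu^-(e)\ge\Lambda(\varphi)-\frac{R_1}{N-1}\cdot\frac1\theta\sum_{k,n}p_{kn}\,kn(n-1).
\end{equation*}
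The last factor equals $\sum_c\pi_c\,\mathbb E[n_c'(n_c'+1)]$, where $n_c'$ is binomial with parameters $N-1$ and $\pi_c^+$. It is at most $\Theta^2+2\Theta$. Maximizing over $\varphi$ completes the proof of Theorem~\ref{thm:cap}. \hfill$\blacksquare$

\subsection{Discussion and Numerical Example}

When $R_2=0$, the optimal rule lets half of the users in each cell transmit. A cell with $k$ users is then worth $R_1\lfloor k^2/4\rfloor/k$. This is $R_1k/4$ for even $k$, and $R_1(k/4-1/(4k))$ for odd $k$.

\begin{cor}\label{cor:poisson}
Let $R_1=1$, $R_2=0$ and $\pi_c=1/C$. Let $N,C\to\infty$ with $J$ bounded and $N/C\to\theta\in(0,\infty)$. For any sequence of traffic permutations, both $\mu^-(1)$ and $\mu^+(1)$ converge to
\begin{equation}
\frac14\Big(1-\frac{\exp(-\theta)\Shi(\theta)}{\theta}\Big),\quad \Shi(\theta)=\sum_{k\text{ odd}}\frac{\theta^k}{k\cdot k!}. \label{eq:shi}
\end{equation}
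\end{cor}
\begin{IEEEproof}
By (\ref{eq:mu}), $\mu_0(1)=\frac14-\frac{C}{4N}\sum_{k\text{ odd},\,n}p_{kn}/k$. The cell population converges in distribution to a Poisson variable of mean $\theta$, and $\epsilon_1,\epsilon_2\to0$.
\end{IEEEproof}

In the same limit, the routing capacity of \cite{nm,un} is $(1-(1+\theta)\exp(-\theta))/(2\theta)$. The two values compare as follows.
\begin{center}
\begin{tabular}{l|ccccc}
density $\theta$&1&2&5&10&$\to\infty$\\\hline
routing&0.132&0.148&0.096&0.050&0\\
all codes (\ref{eq:shi})&0.153&0.208&0.243&0.249&1/4
\end{tabular}
\end{center}

Interference alignment alone does not close this gap. If relays decode packets and each hop uses the X network scheme of \cite{cjx}, a cell contributes $ab/(2(a+b-1))$, which tends to $1/8$ per user at high density. Theorem~\ref{thm:cap} exceeds this by the factor $2(k-1)/k$ in a cell with $k$ users. The gain comes from relays that forward combinations they cannot decode.

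Note also that (\ref{eq:value}) is strictly larger than $\min\{a,b\}/2$ when $a\ne b$. So charging every packet for two hops, even at the full multiple-antenna rate $\min\{a,b\}$, does not give a valid bound.

Both proofs apply unchanged if the number of transmitters per cell is limited, with $\varphi$ restricted accordingly. With one transmitter and $R_2=0$, a cell with $k$ users is asymptotically worth $R_1(1-1/k)$. Most of the gain at high density therefore requires simultaneous transmissions.

\section{Minimum Energy Function}
\label{sec:energy}

The minimum energy function is
\begin{equation*}
\Phi(\lambda)=\inf\{e:\mu^-(e)\ge\lambda\}.
\end{equation*}
Switching on the $j$th transmitter in a cell with parameters $(k,n)$ increases $G$ by
\begin{equation*}
g(k,n,j)=R_1-(2j-1)\xi_{kn}.
\end{equation*}
Call $(k,n,j)$ an \emph{opportunity} if $1\le j\le k$, $p_{kn}>0$ and $g(k,n,j)>0$. Its \emph{mass} is $p_{kn}/\theta$. List the opportunities with gains $g_1\ge g_2\ge\cdots$ and corresponding masses $m_1,m_2,\dots$. Set $E_0=\Lambda_0=0$ and
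\begin{equation*}
E_i=\sum_{l\le i}m_l,\qquad\Lambda_i=\sum_{l\le i}m_lg_l.
\end{equation*}
The last $\Lambda_i$ equals $\mu_0(1)$. Define the convex piecewise linear function
\begin{equation*}
\Phi_0(\lambda)=E_{i-1}+\frac{\lambda-\Lambda_{i-1}}{g_i}\quad\text{for }\Lambda_{i-1}\le\lambda\le\Lambda_i,
\end{equation*}
with $\Phi_0(\lambda)=0$ for $\lambda\le0$.

\begin{thm}\label{thm:energy}
For the network of Sec.~\ref{sec:model}, with $\epsilon_1,\epsilon_2$ as in Theorem~\ref{thm:cap} and $0\le\lambda\le\mu_0(1)-\epsilon_1$,
\begin{equation*}
\Phi_0(\lambda-\epsilon_2)\le\Phi(\lambda)\le\Phi_0(\lambda+\epsilon_1).
\end{equation*}
\end{thm}

Since $\Phi_0$ is convex and lies in $[0,1]$, its slope at $\lambda$ is at most $1/(\mu_0(1)-\lambda)$. Thus, with bounded local density, $\Phi-\Phi_0\to0$ uniformly over rates bounded away from $\mu_0(1)$.

\subsection{Proof of Necessity}
For a rule $\varphi$, let $x_{knj}\in[0,1]$ be the probability that $a\ge j$ given $(k,n)$. Then
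\begin{align*}
E(\varphi)&=\frac1\theta\sum_{k,n,j}p_{kn}x_{knj},\\
\Lambda(\varphi)&=\frac1\theta\sum_{k,n,j}p_{kn}x_{knj}\,g(k,n,j).
\end{align*}
If the $x_{knj}$ range freely over $[0,1]$, the energy needed for a given $\Lambda$ is minimized by filling the opportunities in order of decreasing gain. Hence $E(\varphi)\ge\Phi_0(\Lambda(\varphi))$. If $\mu^-(e)\ge\lambda$, Theorem~\ref{thm:cap} gives a rule with $E(\varphi)\le e$ and $\Lambda(\varphi)\ge\lambda-\epsilon_2$. Therefore $e\ge\Phi_0(\lambda-\epsilon_2)$. \hfill$\blacksquare$

\subsection{Proof of Sufficiency}
Fill the opportunities in order until the rate reaches $\lambda+\epsilon_1$, using the last one with a suitable probability. Since $g(k,n,j)$ is strictly decreasing in $j$, the resulting $x_{knj}$ are nonincreasing in $j$. They thus define an activity rule, with energy $\Phi_0(\lambda+\epsilon_1)$. Under this rule, the Cooperative 2-Hop Relay Algorithm attains at least $\lambda$ DoF per user. \hfill$\blacksquare$

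The rule switches on transmitters as long as their marginal gain exceeds one network-wide threshold. When $R_2=0$, it has a simple form at high density. For $e\le1/2$,
\begin{equation*}
R_1e(1-e)(1-1/\theta)\le\mu_0(e)\le R_1e(1-e).
\end{equation*}
The upper bound is Jensen's inequality for $G/k=R_1(a/k)(1-a/k)$ with weights $kp_{kn}/\theta$. The lower bound follows by letting each user transmit independently with probability $e$, which gives $\mathbb E\,G=R_1(k-1)e(1-e)$. Hence, for $0\le\lambda<R_1/4$, we have $\Phi_0(\lambda)\to\frac12\big(1-\sqrt{1-4\lambda/R_1}\big)$ as $\theta\to\infty$.

\section{Conclusions}

We determined the high-SNR capacity and minimum energy function of a large half-duplex cell-partitioned mobile network over all coding schemes, for permutation traffic with equal rates and bounded local density. In the limit, both depend on the mobility only through the steady-state distribution of the cell and neighborhood populations. They do not depend on the permutation, and two hops suffice to attain them.

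Several questions remain. At finite $N$, our bounds differ by terms that arise when related sources and destinations share a neighborhood. We have not treated unequal rates, full-duplex operation within a band, or interference between bands. Finally, our scheme needs very long blocks and very high SNR. It would be useful to know how much of its gain survives under a delay constraint.

\section*{Appendix A\\Proof of Lemma \ref{lem:layer}}

For (i), a receiver's outer port is an integer of magnitude at most $N(Q^{R_2}/\eta+1)$. Its inner and outer ports are within $N$ of $Q^{R_1}y$ and $Q^{R_2}y$ respectively, where $y=\sum_uh_{vu}X_u$. So the inner port is within $N+NQ^\delta$ of $Q^\delta$ times the outer port. Both counts follow.

For (ii), let $x=Q^{R_f}(X_u)_{u\in U}$. Every port is within $N$ of a linear form in $x$. The coefficients of this form are a unit vector for a transmitter, and $(h_{vu})_{u\in U}$ for a receiver $v$. Any $a_f$ of these forms give a square matrix with entries of magnitude at most $1/\eta$. Its determinant is, up to sign, either $1$ or a minor of $(h_{vu})$ with disjoint row and column index sets. It thus has magnitude at least $\eta$.

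By Cramer's rule, the inverse matrix has entries $O(1)$. The chosen ports therefore determine $x$, and hence every entry of the record, to within $O(1)$. The record consists of at most $N^2$ integers, so it has $O(1)$ possible values.

\section*{Appendix B\\Proof of Lemma \ref{lem:align}}

Use the $m$ variables $z_{vu}$ with $u\in U$ and $v\in S^+\setminus U$. Let $\mathbf h(t)\in\mathbb R^m$ be the corresponding gains. Transmitter $u$ holds two integer polynomials $x_u^{\rm out}$ and $x_u^{\rm in}$, of degree less than $d$ in each variable. Their coefficients lie in $\{0,\dots,q-1\}$ for the primes $q$ of the respective layers. The polynomial of an omitted layer is zero. In slot $t$ it sends
\begin{align*}
X_u={}&Q^{-(1-\eta/2)R_2}\,x_u^{\rm out}(\mathbf h(t))\\&+Q^{-R_2-(1-\eta/2)\delta}\,x_u^{\rm in}(\mathbf h(t)),
\end{align*}
clipped to $[-1,1]$. The scaled coefficients tend to zero uniformly as $Q\to\infty$. So no clipping occurs unless a gain exceeds a threshold that tends to infinity.

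Let $y_v^{\rm out}=\sum_uz_{vu}x_u^{\rm out}$ and $y_v^{\rm in}=\sum_uz_{vu}x_u^{\rm in}$. In the absence of clipping, a receiver $v$ with exponent $R$ observes noisy values, at the points $\mathbf h(t)$, of the polynomial
\begin{equation}
Q^{R-R_2}\big(Q^{\eta R_2/2}y_v^{\rm out}+Q^{-(1-\eta/2)\delta}y_v^{\rm in}\big). \label{eq:poly}
\end{equation}
This polynomial has degree at most $d$ in each variable. The determinant of the evaluation matrix at $(d+1)^m$ points is a polynomial in their coordinates. It is nonzero on the grid $\{0,\dots,d\}^m$, and hence is nonzero almost surely. By interpolation, $v$ obtains every coefficient of (\ref{eq:poly}), with an additive error whose law depends neither on $Q$ nor on the data.

The coefficients of $Q^{-(1-\eta/2)\delta}y_v^{\rm in}$ are at most $a$. If the outer layer is present, then $Q^{\eta R_2/2}\to\infty$. Scaling and rounding then recovers $y_v^{\rm out}$ with probability tending to one. A receiver in the cell subtracts this part and is left with the coefficients of $Q^{\eta\delta/2}y_v^{\rm in}$ plus the same errors. If the inner layer is present, it recovers $y_v^{\rm in}$ by rounding as well. The conditions for success involve only the gains and the noise.

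Finally, the receivers reduce their polynomials modulo the respective primes. For the outer layer $ab=m$, and we have one polynomial use. For the inner layer, the $m-ab$ variables that belong to receivers outside the cell never appear as multipliers. Expanding in these variables gives $d^{m-ab}$ separate uses.

\section*{Appendix C\\Proof of Lemma \ref{lem:mds}}

Let $M=d^{ab}$, and let $\Gamma_1,\dots,\Gamma_M$ be $(a+b)\times a$ matrices of indeterminates. For a set $I$ of $a$ positions, let $\Gamma_{j,I}$ and $\Gamma_{j,I^c}$ be the submatrices formed by the rows in and outside $I$. Define
\begin{equation*}
T_{j,I}=\Gamma_{j,I^c}\,\Gamma_{j,I}^{-1},
\end{equation*}
and regard this $b\times a$ matrix as a point with $ab$ coordinates. Let $\mathcal D_I$ be the determinant of the $M\times M$ matrix that evaluates the monomials of degree less than $d$ in each variable at $T_{1,I},\dots,T_{M,I}$.

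The rational function $\mathcal D_I$ is not zero. To see this, take $\Gamma_{j,I}$ to be the identity and let $\Gamma_{j,I^c}$ run through the grid $\{0,\dots,d-1\}^{ab}$. Clear its denominators using powers of the $\det\Gamma_{j,I}$. The product of the resulting polynomials over all $I$, and of all $\det\Gamma_{j,I}$, is a nonzero integer polynomial. Choose integer matrices $\Gamma_j$ at which it does not vanish. Its value remains nonzero modulo every sufficiently large prime $q$.

Let the $j$th code be the column space of $\Gamma_j$ over $\mathbb F_q$. It is MDS, and $T_{j,I}$ maps the symbols of a codeword on $I$ to its symbols on $I^c$.

Suppose the transmitters occupy $I$, and identify the variables $z_{vu}$ with the entries of a $b\times a$ matrix according to the positions of $v$ and $u$. Since $\mathcal D_I\ne0$, transmitter $u$ can choose $x_u$ so that $x_u(T_{j,I})$ is its symbol for code $j$, for all $j$ at once. Receiver $v$ evaluates $\sum_uz_{vu}x_u$ at $T_{j,I}$. The result is $\sum_u(T_{j,I})_{vu}\,x_u(T_{j,I})$, which is its symbol of the $j$th codeword.

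\end{document}
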